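\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds for Inference Based Solvers and\\ Optimal Rates for Training Structured SVMs and CRFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for structured SVMs and conditional random fields (CRFs) reach their exponentially large label set $\Y$ only through inference. We determine, up to logarithmic factors, how many passes of marginal inference a deterministic solver needs. Let the features have norm at most $G$, let $\lambda$ be the regularization constant and $\ve$ the accuracy, and put $\kappa=G^2/(\lambda\ve)$ and $H=\log|\Y|$. For structured SVMs the best known bounds were $O(\kappa)$ and $O(\sqrt{\kappa H})$. We show that the answer is $\min\{\kappa,(\kappa H^2)^{1/3}\}$. For CRFs the exponent of the condition number likewise drops from $1/2$ to $1/3$. The first part of the paper proves the lower bounds, and the second gives a cutting plane algorithm that attains them. We also treat randomized solvers that visit one of the $n$ examples at a time and receive answers of finite length. For label sets of polynomial size, the optimal number of visits is $\min\{\kappa,\sqrt{n\kappa},n\kappa^{1/3}\}$, again up to logarithmic factors.
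\end{abstract}

\section{Introduction}

Consider a training set $\{(x_i,y_i)\}_{i=1}^n$ with labels in a finite set $\Y$, and a feature map $\phi$ with values in $\mathbb R^d$. Write $a_{iy}=\phi(x_i,y)-\phi(x_i,y_i)$, and let $b_{iy}\ge0$ be the cost of predicting $y$ on example $i$, with $b_{iy_i}=0$. For a temperature $\mu>0$, the regularized risk is
\begin{equation}\label{eq:J}
J_\mu(w)=\frac\lambda2\|w\|^2+R_\mu(w),\qquad
R_\mu(w)=\frac\mu n\sum_{i=1}^n\log\sum_{y\in\Y}\exp\frac{\ip{a_{iy}}w+b_{iy}}\mu .
\end{equation}
With $\mu=1$ and zero costs this is the CRF objective \cite{crf}. The limit $\mu\to0$ gives
\[
R_0(w)=\frac1n\sum_{i=1}^n\max_{y\in\Y}\big(\ip{a_{iy}}w+b_{iy}\big),
\]
the risk of structured SVMs and max-margin Markov networks \cite{m3n,svmstruct}, with binary and multiclass SVMs as special cases. We assume $\|a_{iy}\|\le G$ and $\log 2\le\log|\Y|\le H$, and we set
\[
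\kappa=\frac{G^2}{\lambda\ve},\qquad \kappa_\mu=\frac{G^2}{\lambda\mu}.
\]

In structured prediction $\Y$ is too large to list. A solver instead runs inference, such as the sum-product algorithm, to obtain values and gradients of $R_\mu$. The bundle method BMRM \cite{bmrm} finds an $\ve$ accurate minimizer of $J_0$ in $O(\kappa)$ passes over the data. Saha, Zhang and Vishwanathan \cite{szv} studied the tightness of this rate, and used Nesterov's techniques \cite{nes83,nes05} to train binary SVMs in $O(\sqrt\kappa)$ passes. They then obtained $O(\sqrt{\kappa H})$ passes for structured outputs \cite{zsv}. For CRFs, accelerated gradient descent needs $O(\sqrt{\kappa_1})$ passes per digit of accuracy. To our knowledge these have remained the best rates for batch solvers that rely on inference.

Recently the square root was improved for problems given by an explicit matrix. Karmarkar, O'Carroll and Sidford \cite{kos1,kos2,kos3} solve matrix games with a number of matrix-vector products that, for binary SVMs, corresponds to the exponent $1/3$ of $\kappa$. Their algorithms read and modify vectors with one entry for each pair $(i,y)$, which inference does not permit. Nor can one hope for a single good preconditioner. Already for $\log\sum_{j\le d}e^{w_j}$, a matrix that dominates the Hessian everywhere has trace at least $d/4$.

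We show that inference alone suffices for the exponent $1/3$, and we find the exact power of $H$ that accompanies it. Theorems~\ref{th:lb} and~\ref{th:main}, together with the earlier upper bounds, give the optimal number of passes for deterministic solvers:
\begin{center}
\begin{tabular}{l|l|l}
 & previous upper bound & optimal rate\\ \hline
structured SVM & $\min\{\kappa,\ (\kappa H)^{1/2}\}$ & $\min\{\kappa,\ (\kappa H^2)^{1/3}\}$\\
CRF & $\kappa_1^{1/2}$ & $\min\{\kappa_1^{1/2},\ (\kappa_1H)^{1/3}\}$
\end{tabular}
\end{center}
The table omits logarithms of $\kappa$, $\kappa_1$ and $1/\ve$, but no power of $H$. In particular, whenever Nesterov's smoothing improves on BMRM by a polynomial factor, it is itself suboptimal by a polynomial factor.

Incremental solvers run inference on one example at a time. Pegasos and block-coordinate Frank-Wolfe \cite{pegasos,bcfw} need about $\kappa$ such calls, and accelerated variance reduction needs about $n+\sqrt{n\kappa H}$ \cite{pillutla}. Theorem~\ref{th:local} shows that, for label sets of polynomial size, these two approaches and ours cover all cases. Up to logarithms, the first is optimal for $\kappa\le n$, the second for $n\le\kappa\le n^3$, and ours for $\kappa\ge n^3$.

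\section{Preliminaries}

Norms are Euclidean, logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. Squares, square roots and inequalities of vectors are taken entrywise. A point $w$ is $\ve$ accurate for $J$ if $J(w)\le\min J+\ve$.

\begin{definition}
The \emph{inference oracle} takes $w\in\mathbb R^d$ and any $\mu\ge0$. It returns $R_\mu(w)$ and $\nabla R_\mu(w)$, or some subgradient when $\mu=0$. A \emph{span solver} is a possibly randomized solver whose queries and output lie in the span of the gradients it has already received.
\end{definition}

BMRM, L-BFGS and accelerated gradient descent, started at zero, are span solvers.

It is standard \cite{nes05} that $R_0\le R_\mu\le R_0+\mu H$, and that $\nabla J_\mu$ is Lipschitz with constant $L=\lambda(1+\kappa_\mu)$. For $\mu>0$, let $p_w$ be the probability vector on pairs $(i,y)$ that gives each $i$ mass $1/n$ and divides it in proportion to the exponentials in \eqref{eq:J}. If $A$ is the matrix with columns $a_{iy}$, then $\nabla R_\mu(w)=Ap_w$. Substituting the definition of $p_w$, and then using $\log x\ge 2(1-x^{-1/2})$, gives
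\begin{equation}\label{eq:breg}
R_\mu(v)-R_\mu(w)-\ip{\nabla R_\mu(w)}{v-w}
=\mu\sum p_w\log\frac{p_w}{p_v}\ \ge\ \mu\,\|\sqrt{p_w}-\sqrt{p_v}\|^2 .
\end{equation}
The objects $A$ and $p_w$ appear only in the analysis.

\begin{definition}
A point $z$ is \emph{central} for a probability measure if every closed halfspace containing $z$ has measure at least $1/4$.
\end{definition}

We use two classical results. The first shows that the mean of a log-concave density is central.

\begin{theorem}\label{th:classical}
\emph{(i)} \emph{(Gr\"unbaum's inequality, see \cite{lv})} Under a log-concave density, every halfspace containing the mean has measure at least $1/e$.

\emph{(ii)} \emph{(\v Sid\'ak \cite{sidak})} For a centered Gaussian vector $(Z_1,\dots,Z_m)$, we have $\Pr(\max_j|Z_j|\le1)\ge\prod_j\Pr(|Z_j|\le1)$.
\end{theorem}

\begin{lemma}\label{lem:gauss}
Let $\gamma=N(w_0,s^2I)$ and $U=\{u:|\ip{f_j}u|\le1\text{ for }j=1,\dots,m\}$. For every $w^*$,
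\[
-\log\gamma(w^*+U)\le\frac{\|w^*-w_0\|^2}{2s^2}+\sum_{j=1}^m\log\big(1+2s^2\|f_j\|^2\big).
\]
\end{lemma}

\begin{proof}
Averaging the density at $w^*+u$ and $w^*-u$, and using $\cosh\ge1$, gives $\gamma(w^*+U)\ge e^{-\|w^*-w_0\|^2/(2s^2)}\gamma(w_0+U)$. By Theorem~\ref{th:classical}(ii), it remains to show that $\Pr(|Z|\le x)\ge x^2/(x^2+2)$ for a standard normal $Z$. For $x\ge\sqrt2$ this follows from Chebyshev's inequality. For $x\le\sqrt2$, concavity in $x$ gives $\Pr(|Z|\le x)\ge x/(2\sqrt2)\ge x^2/(x^2+2)$.
\end{proof}

\section{Lower Bounds}

In this section the relevant parameter, $\kappa$ or $\kappa_1$, exceeds a large absolute constant.

A maximum of orthogonal linear functions, the usual hard case for subgradient methods, is easy for the inference oracle. One call at $w=0$ returns the average of all the pieces, which determines the solution. We therefore need pieces whose average reveals almost nothing.

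Fix an integer $N\ge2$ and a number $0<h\le N$, and put $\theta=h/N$. Define multiplicities by $m_{N+1}=0$, $m_N=1$ and $m_j=\lceil(1+\theta)m_{j+1}\rceil$ for $j<N$. By induction,
\begin{equation}\label{eq:mult}
2^{\theta(N-j)}\le m_j\le(N-j+1)(1+\theta)^{N-j},\qquad\text{so}\qquad 1+\sum_jm_j\le N^2e^h.
\end{equation}
Take orthonormal vectors $u_0,u_1,\dots,u_N$, put $u_{N+1}=0$, and define
\[
a_j=\frac G2\Big(u_j-\frac{m_{j+1}}{m_j}u_{j+1}\Big),\qquad j=1,\dots,N.
\]
Then $\|a_j\|^2\le G^2/2$, and the weighted tails telescope:
\begin{equation}\label{eq:tele}
\sum_{j\ge t}m_ja_j=\frac G2\,m_tu_t .
\end{equation}
Moreover $1-m_{j+1}/m_j\ge\theta/2$. Hence, for $\beta>0$, the point $\bar w_\beta=-\frac{4\beta}{G\theta}\sum_{j\ge1}u_j$ satisfies
\begin{equation}\label{eq:test}
\ip{a_j}{\bar w_\beta}\le-\beta\ \text{ for all }j,\qquad
\frac\lambda2\|\bar w_\beta\|^2=\frac{8\lambda\beta^2N^3}{G^2h^2}.
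\end{equation}

We use these vectors in two ways. The \emph{structured instance} has one example, with $m_j$ incorrect labels that have feature vector $a_j$. For $\theta=1$ this is a sequence model: $\Y=\{0,1\}^N$, and $j$ is the position of the first error.

The \emph{binary instance} has $h=1$, so that $m_j=N+1-j$. It contains $m_j$ examples whose only incorrect label has feature vector $a_j+\alpha u_0$, where $\alpha$ is chosen below. At least a quarter of its examples have $j>N/2$.

In both instances, incorrect labels have cost $1$ for the SVM and cost $0$ for the CRF.

\begin{theorem}\label{th:lb}
Let $\lambda\le G^2/8$ and $\ve\le1/32$. To find an $\ve$ accurate solution, every deterministic solver and every span solver needs the following number of oracle calls in the worst case.
\begin{enumerate}
\item[(a)] For SVMs: $\Omega(\kappa^{1/3})$ with two labels, and $\Omega(\min\{\kappa,(\kappa H^2)^{1/3}\})$ if $H\ge4\log\kappa$.
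\item[(b)] For CRFs: $\Omega(\kappa_1^{1/3})$ with two labels, and $\Omega(\min\{\kappa_1^{1/2},(\kappa_1H)^{1/3}\})$ if $H\ge4\log\kappa_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose a query $w$ is orthogonal to $u_t,\dots,u_N$. In either instance, all labels with index $j\ge t$ then have the same score, and so the same weight in $p_w$ at every temperature. For $\mu=0$ let the oracle return the limit of the gradients, which is a subgradient. By \eqref{eq:tele}, the gradient lies in the span of $u_0,\dots,u_t$, and the answer can be computed from these vectors alone.

It follows by induction that the $t$-th query of a span solver is orthogonal to $u_t,\dots,u_N$. Against a deterministic solver we use a resisting oracle \cite{ny} in dimension $2N+1$. Fix $u_0$, and after query $t$ choose $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to all queries so far. Treat the output as a last query, and choose the remaining $u_j$ in the same way. In both cases, after at most $N/2$ calls the output $w$ satisfies
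\begin{equation}\label{eq:stuck}
\ip{a_j}w=0\qquad\text{for all }j>N/2 .
\end{equation}
We now choose parameters for which \eqref{eq:stuck} rules out $\ve$ accuracy.

\emph{Structured SVM.} Take $h=\min\{H/2,\kappa/512\}$ and $N=\lfloor(\kappa h^2)^{1/3}/4\rfloor$. Then $h\le N\le\kappa$, and \eqref{eq:mult} gives $\log|\Y|\le H$. By \eqref{eq:stuck}, $J_0(w)\ge1$. By \eqref{eq:test} with $\beta=4\ve$, we have $\min J_0\le1-4\ve+2\ve$.

\emph{Binary SVM.} Take $\alpha=2\sqrt\lambda$ and $N=\lfloor\kappa^{1/3}/16\rfloor$. The features have norm at most $G$. With $x=-\alpha\ip{u_0}w$, equation \eqref{eq:stuck} gives
\[
J_0(w)\ge x^2/8+\max\{0,1-x\}/4\ge1/8 .
\]
For $\beta=32\ve$, the point $\bar w_\beta-(1-\beta)u_0/\alpha$ has zero risk. Its objective is at most $(1-\beta)^2/8+2\ve\le1/8-2\ve$.

\emph{Structured CRF.} Take $h=\min\{H/2,\sqrt{\kappa_1}/42\}$ and $N=\lfloor(\kappa_1h)^{1/3}/6\rfloor$. Then $2\log N\le h\le N$, so $\log|\Y|\le2h\le H$. By \eqref{eq:stuck} and \eqref{eq:mult}, $J_1(w)\ge\log m_{\lfloor N/2\rfloor+1}\ge h/3-1$. By \eqref{eq:test} with $\beta=2h$, we have $\min J_1\le\log2+h/6$. The difference exceeds $1$ because $h\ge2\log\kappa_1$ is large.

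\emph{Binary CRF.} Take $\alpha=0$ and $N=\lfloor\kappa_1^{1/3}/16\rfloor$. Then $J_1(w)\ge(\log2)/4>0.17$, while $J_1(\bar w_4)\le e^{-4}+1/32<0.05$.
\end{proof}

The next bound applies to randomized and incremental solvers, and to any kind of inference. In a \emph{local call}, the solver names one example and receives $S$ bits, which may be any function of that example chosen by the solver. When $S$ is large, this covers gradients, Hessians, lists of top labels and proximal steps, all at finite precision.

\begin{theorem}\label{th:local}
For all $n\ge4$ and $S\ge1$ there is a distribution over training sets, with $|\Y|\le(\kappa S)^{O(1)}$ and $d=O(\kappa^3\log(\kappa S))$, with the following property. Every randomized solver that is $\ve$ accurate for $J_0$ with probability $2/3$ needs
\[
\Omega\big(\min\{\kappa,\sqrt{n\kappa},n\kappa^{1/3}\}/\log^2\kappa\big)
\]
local calls in the worst case.
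\end{theorem}

Since $d$ grows only logarithmically with $S$, we may take $S$ to be any fixed polynomial in $d$.

The proof uses a version of pointer chasing \cite{nw} in which the owner of each pointer is hidden. There is a root $v_0$ in layer $0$, and each of the layers $1,\dots,N$ has $M$ nodes. There are two groups of $r\ge2$ players, one for the even layers and one for the odd layers. Independently, each node $v$ in a layer $j<N$ receives a uniform successor $\sigma(v)$ in layer $j+1$, and a uniform owner $o(v)$ from the group of layer $j$. The input of player $i$ is $\{(v,\sigma(v)):o(v)=i\}$. The \emph{path} is given by $v_{j+1}=\sigma(v_j)$. Appendix~\ref{app:pointer} proves the following lemma.

\begin{lemma}\label{lem:pointer}
Let $r,N\le\kappa$, and let $M$ be a sufficiently large fixed power of $\lceil\kappa S\rceil$. Suppose a protocol makes $Q\le\kappa$ adaptive calls, each returning $S$ bits from one player, and outputs a list $\mathcal L$ of at most $\kappa$ nodes. Then
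\[
\mathbb E\,Q\ge\tfrac12(N-1)(r-1)\big(\Pr(v_N\in\mathcal L)-0.1\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $\kappa'=c_0\kappa/\log^2\kappa$ for a small constant $c_0$, and let $n'=\min\{n,\lfloor\kappa'\rfloor\}$. Set
\[
N=\max\big\{2,\big\lfloor\min\{\kappa'^{1/3},\sqrt{\kappa'/n'}\}\big\rfloor\big\},\qquad
r=\min\{N,\lfloor n'/2\rfloor\},\qquad c=\lfloor n'/(2r)\rfloor .
\]
Then $cr\ge n'/4$ and $cN^3\le8\kappa'$. It suffices to prove a bound of $\Omega(crN)$ for solvers that make at most $\kappa$ calls. Put $K=(6N/r)\log_2(200N)$ and $\beta=48rK\ve$. If $c_0$ is small enough, then
\begin{equation}\label{eq:budget}
4cN(\beta/\ve)^2\le\kappa .
\end{equation}

Take $c$ independent pointer problems, called blocks. Assign to every non-root node a fixed unit vector $u_v$. Vectors in different layers or blocks are orthogonal, and distinct vectors within a layer have inner product at most $1/\kappa$ in absolute value. Random sign vectors show that $O(\kappa^2\log M)$ dimensions per layer suffice. Let $\psi_v(w)=\frac G2\ip{u_v}w$, except that $\psi_v(w)=\beta$ at the roots.

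Each player becomes an example. It has a label with score $\psi_v(w)-\psi_{\sigma(v)}(w)$ for every node $v$ it owns. All its other labels, including the correct one, have score zero. Repeat each of these $2rc$ examples $\lfloor n/(2rc)\rfloor$ times, and fill the training set with examples of zero loss. Each player then has weight at least $1/(4rc)$ in $R_0$.

Let $\bar w$ be $2\beta/G$ times the sum of $u_v$ over all non-root path nodes. Then $\psi_v(\bar w)=\beta$ on the paths and $|\psi_v(\bar w)|\le\beta/\kappa$ elsewhere. Every score is therefore at most $2\beta/\kappa$, and \eqref{eq:budget} gives
\[
J_0(\bar w)\le2\beta/\kappa+2\lambda\beta^2cN/G^2\le\ve .
\]
So an $\ve$ accurate output $w$ has $R_0(w)\le2\ve$ and $\|w\|^2\le4\kappa\ve^2/G^2$.

In each block, let $\mathcal L$ be the set of last-layer nodes with $\psi_v(w)\ge\beta/2$. If $w$ violates the norm bound, let $\mathcal L$ be empty. With $m=|\mathcal L|$, the Cauchy--Schwarz inequality applied to $\sum_{v\in\mathcal L}u_v$ gives $m^2\beta^2\le4\kappa\ve^2(m+m^2/\kappa)$. As $\beta\ge4\ve$, we get $m\le\kappa$.

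Call a block overloaded if some player owns more than $K$ nodes of its path. By a Chernoff bound this has probability at most $2r\,2^{-K}\le0.01$. Suppose that $w$ is $\ve$ accurate, that a block is not overloaded, and that $v_N\notin\mathcal L$ in this block. The scores along its path sum to $\beta-\psi_{v_N}(w)>\beta/2$. The losses of its players thus sum to at least $\beta/(2K)$, so the block contributes at least $6\ve/c$ to $R_0(w)$. There are at most $c/3$ such blocks.

Hence the expected number of blocks with $v_N\in\mathcal L$ is at least $\frac23\cdot\frac{2c}3-0.01c\ge0.4c$. Apply Lemma~\ref{lem:pointer} to each block, conditionally on the solver's coins and on the other blocks. Summing over the blocks, the expected number of calls is at least $0.15\,c(N-1)(r-1)$.
\end{proof}

\section{A new algorithm with convergence rates $\tilde O(1/\ve^{1/3})$}

Fix $\mu>0$, write $J=J_\mu$, and let $w^*$ be its minimizer. Algorithm~\ref{alg} starts from a $\Delta$ accurate point and halves this error bound.

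The algorithm keeps a polyhedron of candidate solutions and measures its size with a Gaussian. Every cut passes through a central point, so it removes a constant fraction of the measure. If the normals of the cuts lie close to a subspace of low dimension, a set of large measure around $w^*$ survives them all. This limits the number of cuts.

The difficulty is to produce such normals, because the gradients of $R_\mu$ can point in exponentially many directions. We take the gradient at a minimizer of $J$ over a triangle. One vertex is the central point, which makes the cut valid. Another is the previous iterate, which makes the objective decrease. The third is an older iterate $w_{\pi(t)}$, where $\pi(t)$ is obtained from $t$ by changing its lowest binary one to a zero. This vertex prevents the distributions $p_{w_t}$ from drifting across the label set.

\begin{algorithm}[h]
\caption{One stage of the cutting plane solver.}\label{alg}
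\begin{algorithmic}[1]
\REQUIRE $w_0$ and $\Delta$ with $J(w_0)-J(w^*)\le\Delta$. Below, $C$ is a large absolute constant.
\STATE Let $B=2+\kappa_\mu(1+\Delta/\mu)$ and $T=\lceil CB^{1/3}\log^2B\rceil$.
\STATE Let $D^2=2\Delta/\lambda$, \ $s^2=4D^2/T$, \ $\tau=\Delta/(4T)$, \ $\gamma=N(w_0,s^2I)$, \ $K_0=\mathbb R^d$.
\FOR{$t=1,\dots,T$}
\STATE Let $z_t$ be a central point, for example the mean, of $\gamma$ conditioned on $K_{t-1}$.
\STATE Find $w_t$ in the triangle with vertices $z_t,w_{t-1},w_{\pi(t)}$ such that $J(w_t)\le J(w_{t-1})$, and such that $g_t=\nabla J(w_t)$ satisfies $\ip{g_t}{v-w_t}\ge-\tau$ at each vertex $v$.
\STATE If $g_t=0$, return $w_t$. Otherwise set $K_t=K_{t-1}\cap\{w:\ip{g_t}{w-z_t}\le0\}$.
\ENDFOR
\STATE Return $w_T$.
\end{algorithmic}
\end{algorithm}

Step 5 is a convex problem in two variables, and Appendix~\ref{app:sub} solves it with $O(\log B)$ oracle calls. Step 4 makes no oracle calls. With exact means the algorithm is deterministic. With means estimated by sampling it is a span solver, and a stage takes $O(dT^2)+T^{O(1)}$ arithmetic operations outside the oracle. No vector indexed by labels is ever formed.

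\subsection{Convergence Rates}

Let $\ell$ be the number of binary digits of $T$, so that the chain $t,\pi(t),\pi(\pi(t)),\dots$ reaches zero in at most $\ell$ steps. Put $g_0=\nabla J(w_0)$ and
\[
p_t=p_{w_t},\qquad \delta_t=\sqrt{p_t}-\sqrt{p_{\pi(t)}},\qquad q_t=g_t-g_{\pi(t)} .
\]
The first lemma shows that all $T$ distributions lie below a single measure whose mass grows only polylogarithmically with $T$.

\begin{lemma}\label{lem:env}
We have
\begin{equation}\label{eq:var}
\sum_{t=1}^T\Big(\mu\|\delta_t\|^2+\frac\lambda2\|w_t-w_{\pi(t)}\|^2\Big)\le2\ell\Delta .
\end{equation}
The vector $\bar p=2p_0+2\ell\sum_{t=1}^T\delta_t^2$ satisfies $p_t\le\bar p$ for all $t$, and its entries sum to at most $4\ell^2(1+\Delta/\mu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:breg} and step 5, the $t$-th term of \eqref{eq:var} is at most
\[
J(w_{\pi(t)})-J(w_t)-\ip{g_t}{w_{\pi(t)}-w_t}\le J(w_{\pi(t)})-J(w_t)+\tau .
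\]
Group the indices $t$ by the position of their lowest binary one. Within a group, the intervals $(\pi(t),t]$ are disjoint. Since $J(w_t)$ is nonincreasing, the differences $J(w_{\pi(t)})-J(w_t)$ in a group sum to at most $\Delta$. There are $\ell$ groups and $T\tau\le\Delta$, which proves \eqref{eq:var}.

Next, $\sqrt{p_t}$ equals $\sqrt{p_0}$ plus a sum of at most $\ell$ of the vectors $\delta_1,\dots,\delta_T$. The Cauchy--Schwarz inequality gives $p_t\le\bar p$. By \eqref{eq:var}, the entries of $\bar p$ sum to at most $2+4\ell^2\Delta/\mu$.
\end{proof}

It follows that the gradients met during the run are close to a subspace of low dimension. The subspace is defined in hindsight, and the algorithm does not need to find it.

\begin{lemma}\label{lem:rank}
For every integer $k\ge1$ there is a subspace $V$ of dimension at most $k$ that contains $g_0$ and has the following property. The orthogonal projection $P$ onto $V^\perp$ satisfies
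\[
\sum_{t=1}^T\|Pq_t\|^2\le8\ell\lambda\Delta\Big(1+\frac{8\ell^2B}k\Big).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{i,y}\bar p(i,y)\,a_{iy}a_{iy}^\top$. By Lemma~\ref{lem:env},
\[
\tr\Sigma\le4\ell^2G^2(1+\Delta/\mu)\le4\ell^2\lambda\mu B .
\]
Let $V$ be spanned by $g_0$ and the top $k-1$ eigenvectors of $\Sigma$, or by all the eigenvectors if $k>d$. Every unit vector $v\perp V$ then has $v^\top\Sigma v\le\tr\Sigma/k$. Since $|p_t-p_{\pi(t)}|\le2\sqrt{\bar p}\,|\delta_t|$ entrywise, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\ip v{\nabla R_\mu(w_t)-\nabla R_\mu(w_{\pi(t)})}^2\le4\,(v^\top\Sigma v)\,\|\delta_t\|^2 .
\end{equation}
Adding the gradient of the regularizer,
\[
\|Pq_t\|^2\le\frac{32\ell^2\lambda\mu B}k\|\delta_t\|^2+2\lambda^2\|w_t-w_{\pi(t)}\|^2 .
\]
Summing over $t$ and using \eqref{eq:var} proves the lemma.
\end{proof}

\begin{theorem}\label{th:stage}
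Algorithm~\ref{alg} returns a $\Delta/2$ accurate minimizer of $J_\mu$ after $O(B^{1/3}\log^3B)$ oracle calls.
\end{theorem}

\begin{proof}
The number of calls is $O(T\log B)$. Suppose the output is not $\Delta/2$ accurate. Then all $T$ iterations are run, and no iterate is $\Delta/2$ accurate. We bound $\gamma(K_T)$ from both sides.

Each cut passes through a central point, so $\gamma(K_t)\le\frac34\gamma(K_{t-1})$. Thus
\begin{equation}\label{eq:shrink}
-\log\gamma(K_T)\ge T\log(4/3)\ge T/4 .
\end{equation}

On the other hand, convexity and step 5 give
\begin{equation}\label{eq:margin}
\ip{g_t}{w^*-z_t}=\ip{g_t}{w^*-w_t}+\ip{g_t}{w_t-z_t}\le-\Delta/2+\tau\le-\Delta/4 .
\end{equation}
So $K_T$ contains $w^*+u$ whenever $|\ip{g_t}u|\le\Delta/4$ for all $t$. By strong convexity, $\|w_t-w^*\|\le D$ for all $t\ge0$, and hence $\|g_t\|\le LD$.

Put $\Lambda=\log(2049B^2)$ and $k=\lfloor T/(16\Lambda)\rfloor$. For large $C$ we have $k\ge T/(32\Lambda)$. Take $V$ and $P$ from Lemma~\ref{lem:rank}. Let $U$ be the set in Lemma~\ref{lem:gauss} defined by the vectors
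\[
\frac{8LD\sqrt k}\Delta\,e\quad(e\text{ in an orthonormal basis of }V),
\qquad\qquad \frac{8\ell}\Delta\,Pq_t\quad(t=1,\dots,T).
\]
For $u\in U$, the first family gives $|\ip{g_t}{u-Pu}|\le\Delta/8$. Because $Pg_0=0$, the vector $Pg_t$ is a sum of at most $\ell$ of the vectors $Pq_1,\dots,Pq_T$. The second family therefore gives $|\ip{g_t}{Pu}|\le\Delta/8$. Hence $w^*+U\subseteq K_T$.

We evaluate the bound of Lemma~\ref{lem:gauss}. The shift costs at most $D^2/(2s^2)=T/8$. A vector $f$ of the first family has $2s^2\|f\|^2=2048(k/T)(L/\lambda)^2\le2048B^2$, so this family costs at most $k\Lambda\le T/16$. By $\log(1+x)\le x$ and Lemma~\ref{lem:rank}, the second family costs at most
\[
\frac{2^{10}\ell^2}{\lambda\Delta T}\sum_t\|Pq_t\|^2
\le\frac{2^{13}\ell^3}T\Big(1+\frac{256\,\ell^2\Lambda B}T\Big).
\]
By \eqref{eq:shrink} this last quantity must be at least $T/16$, that is,
\[
T^3\le2^{17}\ell^3\big(T+256\,\ell^2\Lambda B\big).
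\]
But $T\ge CB^{1/3}\log^2B$, while $\Lambda=O(\log B)$ and $\ell=O(\log C+\log B)$. When $C$ is a large enough constant, the inequality fails for every $B\ge2$. This is a contradiction.
\end{proof}

Restarting the algorithm gives our main result.

\begin{theorem}\label{th:main}
A deterministic solver finds an $\ve$ accurate solution with the following number of calls to the inference oracle.
\begin{enumerate}
\item[(a)] For structured SVMs with $\kappa\ge1$: \ $O\big((\kappa H^2)^{1/3}\log^3(2+\kappa H)\big)$.
\item[(b)] For CRFs with $\kappa_1\ge1$ and $\ve\le1$: \ $O\big(\kappa_1^{1/3}\big(H^{1/3}+\log(1/\ve)\big)\log^3(2+\kappa_1H)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $w$ is $E$ accurate for $J_0$, where $E\le G^2/(2\lambda)$, and set $\mu=E/(4H)$. Since $0\le J_\mu-J_0\le E/4$, the point $w$ is $2E$ accurate for $J_\mu$. Three stages make it $E/4$ accurate for $J_\mu$, and hence $E/2$ accurate for $J_0$. In these stages $\Delta/\mu\le8H$, so $B=O(H^2G^2/(\lambda E))$.

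As $R_0$ is $G$-Lipschitz, we can start from $w=0$ with $E=G^2/(2\lambda)$. We then halve $E$ until it is at most $\ve$. The resulting bounds on $B^{1/3}$ grow geometrically, so the last one dominates the total.

(b) We have $J_1\ge0$ and $J_1(0)\le H$. Start from $w=0$ and run stages with $\mu=1$ and $\Delta=H,H/2,H/4,\dots$. Here $B^{1/3}=O(\kappa_1^{1/3}(1+\Delta^{1/3}))$, and summing over the stages gives the claim.
\end{proof}

\subsection{Matrix Data}

The argument extends to semidefinite problems. Let $A_0,\dots,A_d$ be symmetric $m\times m$ matrices with $m\ge2$, and let $\mathcal A(w)=\sum_{j\ge1}w_jA_j$. Take $R_0(w)$ to be the largest eigenvalue of $A_0+\mathcal A(w)$, and put
\[
R_\mu(w)=\mu\log\tr\exp\big((A_0+\mathcal A(w))/\mu\big).
\]
An oracle call now costs one matrix exponential.

\begin{theorem}
If $\sum_{j\ge1}A_j^2\preceq G^2I$, then Theorem~\ref{th:main}(a) holds for this risk with $H=\log m$.
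\end{theorem}

\begin{proof}
The hypothesis implies $\|\mathcal A(v)\|_{\mathrm{op}}\le G\|v\|$, so the Lipschitz, smoothness and approximation bounds are unchanged \cite{nes07}. Replace $p_w$ by the matrix exponential normalized to have trace one. Use matrix square roots, the Frobenius norm and the semidefinite order. Three steps need to be checked.

First, the left side of \eqref{eq:breg} equals $\mu\tr p_w(\log p_w-\log p_v)$. Let $(r_i,x_i)$ and $(r'_j,x'_j)$ be orthonormal eigenpairs of $p_w$ and $p_v$. Following \cite{ns}, apply the scalar inequality to the distributions $r_i\ip{x_i}{x'_j}^2$ and $r'_j\ip{x_i}{x'_j}^2$. This gives \eqref{eq:breg}.

Second, $p_t\preceq\bar p$. Indeed $x^\top p_tx=\|\sqrt{p_t}\,x\|^2\le2\|\sqrt{p_0}\,x\|^2+2\ell\sum_{j=1}^T\|\delta_jx\|^2$ for every $x$.

Third, define $\Sigma$ by $v^\top\Sigma v=\tr(\mathcal A(v)^2\bar p)$, so that $\tr\Sigma\le G^2\tr\bar p$. The inner product in \eqref{eq:cs} equals $\tr\mathcal A(v)(p_t-p_{\pi(t)})$. Since $p_t-p_{\pi(t)}=\sqrt{p_t}\,\delta_t+\delta_t\sqrt{p_{\pi(t)}}$, the Cauchy--Schwarz inequality gives \eqref{eq:cs}.
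\end{proof}

For diagonal matrices the hypothesis is our usual bound on the features. In general it is stronger than the bound $\|\mathcal A(v)\|_{\mathrm{op}}\le G\|v\|$, under which smoothing gives $O(\sqrt{\kappa H})$ calls.

\section{Discussion and Conclusions}

We have shown that the optimal exponent for training structured SVMs and CRFs by inference is $1/3$, and we have determined the dependence on the number of labels. Marginal inference is more useful than subgradients in the worst case precisely when $\log|\Y|$ is below $\kappa$, up to logarithmic factors.

The closest earlier work concerns explicit matrices. The exponent $1/3$ appears for least squares in \cite{liu}, for Euclidean games of bounded Frobenius norm in \cite{kos1}, and for hard-margin classification in \cite{kos2,kos3}. Matching lower bounds for matrix games are due to Kornowski and Shamir \cite{ks} and, for randomized algorithms, to Wu and Fang \cite{wf}. We therefore do not claim the exponent as new for binary SVMs. Ball acceleration \cite{ball} attains the same exponent for the softmax function, but it counts linear systems in the Hessian and not gradients. What is new here is that gradients suffice for arbitrary label sets, together with the sharp dependence on $H$ and the bound for local calls.

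Several of our ingredients have a history. Tying an iterate to several earlier ones, in order to control the drift of the dual weights, is the idea of the multi-point proximal method of \cite{kos2}. The binary decomposition in Lemma~\ref{lem:env} is that of the Rademacher--Menshov inequality. Acceleration by planar searches goes back to Nemirovski \cite{nem82}, and Franc and Sonnenburg \cite{ocas} added a line search to cutting plane training of SVMs. Cuts through a center of gravity are classical in optimization \cite{ny,bv} and in online learning \cite{gnt}. Bullins et al.\ \cite{bullins} showed that bundle methods can beat regret-based rates in non-Euclidean settings. Hiding the links of a chain in random summands is due to Woodworth and Srebro \cite{ws}, who proved a bound of order $\sqrt{n\kappa}$ for gradient and proximal oracles on general finite sums.

The results have limits. We report no experiments, our constants are large, and the sampling step would need to be replaced in a practical solver. The power of $H$ in Theorem~\ref{th:lb} is proved for deterministic and span solvers only, and it remains open for general randomized or incremental ones. When calls to single examples are counted, our solver improves on variance reduction only for $\kappa\gtrsim n^3H$. Theorem~\ref{th:local} shows that, for polynomial label sets, no solver gains more than logarithmic factors below this threshold. Non-Euclidean regularizers also remain open.

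\appendix
\section*{Appendix}

\section{The subroutines of Algorithm~\ref{alg}}\label{app:sub}

\paragraph{The search in a triangle.}
Every cut keeps at least a quarter of the measure, so $\gamma(K_{t-1})\ge4^{1-t}$. Since $z_t$ is central, the halfspace $\{w:\ip{w-z_t}{z_t-w_0}\ge0\}$ has $\gamma$-measure at least $4^{-t}$. Its measure is also at most $\exp(-\|z_t-w_0\|^2/(2s^2))$. Hence $\|z_t-w_0\|\le4D$. The triangle therefore lies within $5D$ of $w^*$ and has diameter at most $6D$, and $J$ varies on it by at most $13LD^2$.

Parametrize the triangle by a planar simplex and run the center of gravity method \cite{ny}. After $m$ calls, the best point has error at most $(1-1/e)^{m/2}\cdot13LD^2$. So the error falls below $\xi=\tau^2/(72LD^2)$ after $O(\log(LD^2/\tau))=O(\log B)$ calls. Let $w_t$ be the better of this point and $w_{t-1}$.

Suppose some vertex $v$ had $\ip{g_t}{v-w_t}<-\tau$. With $\zeta=\tau/(36LD^2)\le1$, smoothness would give
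\[
J(w_t+\zeta(v-w_t))<J(w_t)-\zeta\tau+18LD^2\zeta^2=J(w_t)-\xi ,
\]
which is impossible. So $w_t$ meets the conditions of step 5.

\paragraph{Central points.}
Let $W$ be the span of $g_1,\dots,g_{t-1}$. The cuts do not restrict the directions orthogonal to $W$. The conditional mean therefore lies in $w_0+W$, and finding it is a problem in fewer than $T$ dimensions. Maintaining an orthonormal basis of $W$ costs $O(dT^2)$ operations per stage.

A log-concave density on the line with variance one is bounded by one \cite{lv}. By Theorem~\ref{th:classical}(i), any point within $0.1$ of the mean, in the norm of the inverse covariance, is thus central. Since $\gamma(K_{t-1})\ge4^{-T}$, the polyhedron $K_{t-1}\cap(w_0+W)$ contains a ball of radius $2^{-O(T)}s$ within distance $O(s\sqrt T)$ of $w_0$. Standard rounding and sampling algorithms for log-concave densities \cite{lv,bv} then give such an estimate of the mean with high probability in $T^{O(1)}$ operations.

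\paragraph{Finite precision.}
The comparison with Theorem~\ref{th:local} requires answers of finite length. Allow errors $\eta\Delta$ in the values and $\eta\Delta/D$ in the gradients, where $\eta=B^{-C'}$ for a large constant $C'$.

In the planar search, an inexact cut discards only points whose value is at least that of the query minus $6\eta\Delta$. Keep $w_{t-1}$ unless the reported improvement exceeds $2\eta\Delta$. Then $J(w_t)\le J(w_{t-1})$ still holds, and the error of the search grows by only $O(\eta\Delta)\le\xi/2$. So the conditions of step 5 can be met for the true gradient.

Step 6 now uses a normal $g_t+e_t$, where $|\ip{e_t}{w^*-z_t}|\le5\eta\Delta$. In the proof of Theorem~\ref{th:stage}, add the constraints $|\ip{e_t}u|\le\Delta/16$ to $U$. The slack in \eqref{eq:margin} preserves the inclusion $w^*+U\subseteq K_T$. The new constraints cost at most $2048\eta^2$ in Lemma~\ref{lem:gauss}, which the slack in \eqref{eq:shrink} absorbs.

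\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

By averaging over its coins, we may assume that the protocol is deterministic. Put $t_0=0$. Let $t_{j+1}$ be the index of the first call after $t_j$ that is addressed to $o(v_j)$, or $Q+1$ if there is none. For $1\le j\le N$, let $\mathcal G_j$ consist of the answers to the calls before $t_j$, the nodes $v_0,\dots,v_{j-1}$, and their owners. Let $\mathcal F_j$ consist of $\mathcal G_j$ and the owners of all nodes.

Fixing the value of $\mathcal G_j$ imposes separate conditions on the inputs of the individual players. Before conditioning, the two groups are independent, and all players are independent given the owners. This has two consequences:
\begin{enumerate}
\item[(I1)] Given $\mathcal G_j$, the inputs of one group are independent of those of the other.
\item[(I2)] Given $\mathcal F_j$, or given $(\mathcal F_j,v_j)$, the inputs of all players are independent.
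\end{enumerate}

The entropy of $\mathcal G_j$ is at most $\Gamma=\kappa S+1+N\log(rM)$. Put $\rho=\sqrt{\Gamma/M}$. If $Z_1,\dots,Z_M$ are independent given a variable $X$, then $\sum_xI(Z_x;\mathcal G_j\mid X)\le\Gamma$. Pinsker's inequality and concavity give
\begin{equation}\label{eq:pinsker}
\frac1M\sum_x\mathbb E\,d_{\mathrm{TV}}\big(\mathrm{law}(Z_x\mid\mathcal G_j,X),\ \mathrm{law}(Z_x\mid X)\big)\le\rho .
\end{equation}

\paragraph{1. The next node is nearly uniform.}
This step follows \cite{nw}. Let $d_j$ be the expected total variation distance between the law of $v_j$ given $\mathcal F_j$ and the uniform law. We claim that $d_j\le(j-1)\rho$.

The owner of $v_0$ has not answered before $t_1$, so $d_1=0$. Given $\mathcal F_j$, the node $v_j$ is independent of the successors of the nodes in layer $j$, because these belong to the other group. Apply \eqref{eq:pinsker} to these successors, with $X$ the table of owners. It shows that the law of $v_{j+1}=\sigma(v_j)$ given $(\mathcal F_j,v_j)$ has expected distance at most $\rho+d_j$ from uniform.

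The remaining information in $\mathcal F_{j+1}$ consists of the answers to the calls $t_j,\dots,t_{j+1}-1$. None of them comes from $o(v_j)$, so by (I2) they do not change this law. Hence $d_{j+1}\le d_j+\rho$, which proves the claim.

Whether $t_N>Q$ is determined by $\mathcal F_N$, and in that case so is the list $\mathcal L$. Therefore
\begin{equation}\label{eq:finish}
\Pr(t_N\le Q)\ge\Pr(v_N\in\mathcal L)-\kappa/M-N\rho .
\end{equation}

\paragraph{2. Its owner must be searched for.}
Fix $1\le j<N$ and two distinct players $a,b$ in the group of layer $j$. Let $E_{ab}$ be the event that at least one of them is called after $t_j$, and that the first one called is $a$. Let $X$ denote the inputs of the other players in this group, and $X'$ the inputs of the other group. Both $E_{ab}$ and $v_j$ are determined by $(\mathcal G_j,X,X')$.

Given $X$, the owners of the nodes in layer $j$ are independent, and each is as likely to be $a$ as $b$. For a node $x$ in this layer, define
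\[
\nu_x=\big|\Pr(o(x)=a\mid\mathcal G_j,X)-\Pr(o(x)=b\mid\mathcal G_j,X)\big| .
\]
By \eqref{eq:pinsker}, the average of $\mathbb E\,\nu_x$ over $x$ is at most $2\rho$. By (I1), conditioning further on $X'$ does not change these two probabilities, and $v_j$ is independent of $X$ given $\mathcal G_j$. By convexity, the law of $v_j$ given $\mathcal G_j$ has expected distance at most $d_j$ from uniform. Hence $\mathbb E\,\nu_{v_j}\le2\rho+d_j\le N\rho$, and so
\begin{equation}\label{eq:swap}
\Pr(E_{ab},\,o(v_j)=a)\le\Pr(E_{ab},\,o(v_j)=b)+N\rho .
\end{equation}

\paragraph{3. Counting the calls.}
If $t_{j+1}\le Q$ and $a=o(v_j)$, then $E_{ab}$ or $E_{ba}$ holds for each of the $r-1$ other players $b$ in the group. Also, at most $t_{j+1}-t_j$ players are called after $t_j$ and before the owner of $v_j$. Summing over ordered pairs and using \eqref{eq:swap}, we get
\begin{align*}
(r-1)\Pr(t_{j+1}\le Q)&\le\sum_{a\ne b}\big[\Pr(E_{ab},\,o(v_j)=a)+\Pr(E_{ab},\,o(v_j)=b)\big]\\
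&\le2\,\mathbb E(t_{j+1}-t_j)+r(r-1)N\rho .
\end{align*}
Sum this over $j=1,\dots,N-1$. Since $t_{j+1}\le t_N$ and $t_N-t_1\le Q$, inequality \eqref{eq:finish} yields
\[
\mathbb E\,Q\ge\tfrac12(N-1)(r-1)\big(\Pr(v_N\in\mathcal L)-\kappa/M-(r+1)N\rho\big).
\]
When $M$ is a large enough power of $\lceil\kappa S\rceil$, the two error terms sum to at most $0.1$. \qed

\end{document}
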